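# How Many Inner Iterations Can the Stochastic Proximal Linear Method Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Proximal Linear Method (SPLM) of Hazan, Sabach and Voldman minimizes an average of maxima of smooth non-convex functions. It solves each subproblem by $K$ iterations of a fast dual method. We ask whether a larger $K$ can do harm, apart from its cost. For analytic data and any constant step size, we prove that every run starting within distance $c/K$ of a zero-loss point converges, in any sampling order and without convexity, growth conditions or constraint qualifications. The order $1/K$ is exact. On a problem in three variables, runs starting at distance $C/K$ from the unique minimizer diverge, and with exact subproblem solutions they diverge from arbitrarily close. A nondecreasing schedule $K_t$ keeps the zero-loss points of every analytic problem stable if and only if $K_t=t^{o(1)}$.

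**Keywords:** Non-convex non-smooth minimization, prox-linear algorithms, inexact subproblems, interpolation, subanalytic geometry.

## 1 Introduction

SPLM [11] trains a non-linear classifier with the multi-class hinge loss. It draws one example, linearizes the class scores, and takes a proximal step of constant size on the resulting maximum. The step is approximated by $K$ iterations of the Fast Dual Proximal Gradient (FDPG) method [3]. The analysis in [11] treats $K=\infty$, while the experiments try $K=1,2,3,5$ and settle on $K=3$ as a trade-off with running time.

This suggests that the exact method is the ideal and that truncation only saves time. We show that truncation can be the reason the method converges. Our results concern analytic data near a point of zero loss.

1. With at most $K$ inner iterations, SPLM converges from a ball of radius $c/K$, and its best expected loss after $T$ steps is $O(T^{-1/2})$. The constants do not depend on $K$ (Theorem 3.1).
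2. The order $1/K$ cannot be improved, and for $K=\infty$ the radius can be zero (Theorem 4.1(i)).
3. A nondecreasing number $K_t$ of inner iterations is safe on all problems exactly when $\log K_t/\log t\to0$ (Theorems 3.2 and 4.1(ii)).

The instability needs an example whose class gradients are positively dependent. Without one, the radius is independent of $K$. This covers the softplus networks of [11] when examples are sampled one at a time (Corollary 3.1).

Some assumption such as zero loss is needed. Proposition 3.2 of [11] asserts that all the individual steps tend to zero. However, for $g_1(w)=\max\{0,1-w\}$ and $g_2(w)=\max\{0,1+w\}$ with step size $1/\beta$, one of the two steps has length at least $\min\{1,1/\beta\}$ at every $w$. The derivation of (3.15) in [11] moves a minus sign through a maximum. We use no convergence statement from [11].

### 1.1 Related work

Stochastic prox-linear methods with vanishing steps are analyzed in [5, 9]. The benefits of accurate models are studied in [1, 19]. Analyses of inexact proximal and prox-linear methods [8, 20] treat the inner error as a perturbation and make it decay polynomially. Theorem 4.1 shows that polynomially growing inner effort can destabilize the stochastic method.

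The non-convex local convergence results that we know in the literature assume sharp growth [1], a Polyak–Łojasiewicz inequality [13] or transversality [7], or concern projections onto two sets [18]. None of them describes a basin that shrinks as the subproblems are solved more accurately. The idea that truncating an inner solver regularizes an outer iteration is known for ill-posed equations under conditions on the non-linearity [10].

Our main tool is Proposition 3.1. Its first part is a non-linear relative of the estimates of Kirchheim, Kopecká and Müller for products of projections [14]. Following a sequence through its projections onto strata is an idea used by Lai and Song [16] for subgradient methods with vanishing steps. The map $v\mapsto v\log(1/\|v\|)$, which serves below as an approximate derivation, is familiar from Kalton and Peck [12].

### 1.2 Our setting and optimization model

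We minimize
$$g(w)=\frac1m\sum_{i=1}^m g_i(w),\qquad g_i(w)=\max_{y\in Y}g_{i,y}(w),$$
where $Y$ is finite and each $g_{i,y}:\mathbb R^p\to\mathbb R$ is real analytic. As for the hinge loss, each example has a label $y_i$ with $g_{i,y_i}\equiv0$. A *zero-loss point* is a point $z$ with $g(z)=0$.

The proximal matrix is $\beta I$, with $\beta>0$ arbitrary. Any fixed positive definite matrix reduces to this case by a linear change of variables.

## 2 Background

Balls $B(x,r)$ are closed, $d(x,Z)$ is the distance to a set, and $C$ denotes constants that may change from line to line. We write
$$\ell(v)=\log\frac1{\|v\|},\qquad \psi(v)=\tfrac12\|v\|^2\ell(v),\qquad \Lambda(r)=\log\Big(2+\frac1r\Big).$$
A product with a vanishing factor is zero. The function $r\Lambda(r)$ is increasing, and $\|\nabla\psi(v)\|\le C\|v\|\Lambda(\|v\|)$ on bounded sets.

"Subanalytic" means globally subanalytic, and an *arc* is a subanalytic map on an interval. We use definable choice, generic smoothness, dimension theory and the Łojasiewicz inequality [6], together with the following two theorems.

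**Preparation** ([17]; see [4, Theorem 2.4]). Given finitely many subanalytic functions on $\Sigma\subset\mathbb R^{N-1}\times\mathbb R$, the set $\Sigma$ splits into finitely many subanalytic pieces. Each piece is a graph over a base in $\mathbb R^{N-1}$, or an open band between two such graphs, possibly at infinity. On each band there is a subanalytic *center* $\vartheta(x')$, whose graph misses the band, such that every given function has the form
$$M_0\,U(M_1,\dots,M_l),\qquad M_j=b_j(x')\,|x_N-\vartheta(x')|^{r_j}.$$
Here the $b_j$ are subanalytic and the $r_j$ are rational. The map $(M_1,\dots,M_l)$ is bounded, and $U$ is analytic and non-vanishing near the closure of its image.

**Decomposition into sheets** ([15]; see [16, Definition 2.3 and Theorem 2.5]). Every compact subanalytic set is a finite union of *sheets*. A sheet is a point or, in suitable orthonormal coordinates, the graph of a Lipschitz subanalytic map on a bounded open subset of some $\mathbb R^k$.

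## 3 Algorithm and Convergence Analysis

Fix a zero-loss point $z$. For an index $i$ and a point $w$, let $F=(g_{i,y}(w))_{y\in Y}$ and let $G$ be its Jacobian. The subproblem of SPLM is
$$\min_{w'}\ \max_{y}\big(F+G(w'-w)\big)_y+\frac\beta2\|w'-w\|^2 .$$
Let $\mathbf 1_y$ denote the coordinate vectors of $\mathbb R^Y$. The solution is $w-G^T\tau$, where $\tau$ maximizes
$$D(\tau)=\langle\tau,F\rangle-\tfrac12\|G^T\tau\|^2\quad\text{over}\quad \mathcal T=\{\tau:\ \mathbf 1_{y_i}+\beta\tau\text{ lies in the unit simplex}\}.$$
For $\tau\in\mathcal T$, the entries $\tau_y$ with $y\ne y_i$ are nonnegative, and their sum is at most $\min\{\|\tau\|,1/\beta\}$. Fix $\Gamma>0$ with $\Gamma\ge\|G\|^2$ for all $i$ and all $w\in B(z,1)$.

> **SPLM with $K_t$ inner iterations.** For $t=0,1,\dots$, choose an index $i_t$ and form $D$ at $w^t$. Set $\tau^0=\zeta^0=0$ and $\theta_0=0$. For $k=1,\dots,K_t$ compute
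> $$\theta_k=\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2}\Big),\qquad \bar\tau=\tau^{k-1}+\frac{\zeta^{k-1}-\tau^{k-1}}{\theta_k},$$
> $$\tau^k=\operatorname{proj}_{\mathcal T}\Big(\bar\tau+\frac{\nabla D(\bar\tau)}\Gamma\Big),\qquad \zeta^k=\tau^{k-1}+\theta_k(\tau^k-\tau^{k-1}).$$
> Set $w^{t+1}=w^t-G^T\tau^{K_t}$.

The inner loop is FDPG. Its starting point is left free in [11], and we start at the true label, which corresponds to the primal point $w^t$. We have $k/2\le\theta_k\le k$. The value $K_t=\infty$ means that an exact maximizer is used.

### 3.1 Mathematical Toolbox

We begin with the inner solver. Inequality (3.1) below is the standard estimate of [2].

**Lemma 3.1.** *Put $q_k=\Gamma/\theta_k^2$. For all $k\ge1$ and $\tau'\in\mathcal T$,*
$$D(\tau')-D(\tau^k)+\frac{q_k}2\|\zeta^k-\tau'\|^2\le\frac{q_k}2\|\tau'\|^2.\tag{3.1}$$
*Consequently $\tau=\tau^K$, $e=D(\tau)$ and $q=q_K$ satisfy*
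$$\max_{\tau'\in\mathcal T}\Big\{D(\tau')-\frac q2\|\tau'\|^2\Big\}\le e,\qquad q\|\tau\|^2\le8e.\tag{3.2}$$

*Proof.* A projected gradient step satisfies $D(x)-D(\tau^k)\le\frac\Gamma2(\|x-\bar\tau\|^2-\|x-\tau^k\|^2)$ for $x\in\mathcal T$. Take $x=\tau^{k-1}+(\tau'-\tau^{k-1})/\theta_k$. By concavity and $\theta_k^2-\theta_k=\theta_{k-1}^2$, the quantity
$$\theta_k^2\big(D(\tau')-D(\tau^k)\big)+\tfrac\Gamma2\|\zeta^k-\tau'\|^2$$
is nonincreasing in $k\ge0$. This gives (3.1) and the first part of (3.2).

Let $N=\max_{k\le K}\|\zeta^k\|$. Since $\tau^k$ is a convex combination of $\tau^{k-1}$ and $\zeta^k$, we have $\|\tau^k\|\le N$. Concavity gives $D(\tau^k)\le2D(\tau^k/2)\le2e+qN^2/4$. Taking $\tau'=0$ in (3.1) now yields $qN^2/2\le2e+qN^2/4$. □

The remaining tools are geometric.

**Lemma 3.2.** *Let $\mathcal F$ be a finite set of subanalytic real functions on $\Sigma\subset\mathbb R^N$.*

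*(i) If $\Sigma$ is bounded and open, there is a closed subanalytic set $W\supset\partial\Sigma$ with $\dim W<N$ such that each $f\in\mathcal F$ is $C^1$ on $\Sigma\setminus W$ and satisfies $\|\nabla f(x)\|\,d(x,W)\le C|f(x)|$ there.*

*(ii) There is $C$ such that through every point of $\Sigma$ passes an arc in $\Sigma$ along which each $f\in\mathcal F$ is $C^1$ and, at that point, $|\dot f-f\ell(f)|\le C|f|$.*

*Proof.* (i) On a band, preparation gives $|\partial_Nf|\le C|f|/|x_N-\vartheta(x')|$. Do this for each coordinate. Let $W$ be the closure of the union of the graphs of the centers, the boundaries of the pieces and of $\Sigma$, and the sets where the functions are not $C^1$.

(ii) We use induction on $N$. For $N=0$ take the constant arc. A graph reduces to its base. For a band, apply the hypothesis on the base to the coefficients $b_j$, the center and the finite walls. This gives an arc $x'(s)$ passing through the given base point at $s=0$. With $u=x_N-\vartheta(x')\neq0$, put
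$$x_N(s)=\vartheta(x'(s))+u\,(1+s\ell(u)).$$
The resulting arc stays in the band for small $|s|$.

The relation $\dot f=f(\ell(f)+O(1))$ is preserved by products and powers, so it holds for every $M_j$. In particular $\dot M_j=O(1)$ for $j\ge1$. The relation therefore holds for $U(M_1,\dots,M_l)$, and hence for $f$. □

**Lemma 3.3.** *(i) For a sheet $S$ of dimension $k\ge1$ there is a nonempty compact subanalytic set $S^-$, with $\bar S\setminus S\subset S^-\subset\bar S$ and $\dim S^-<k$, such that $S\setminus S^-$ is a $C^2$ manifold and*
$$d(b-a,T_aS)\,d(a,S^-)\le C\|b-a\|^2\qquad(a\in S\setminus S^-,\ b\in\bar S).$$

*(ii) For a nonempty compact subanalytic set $Z$ there are finitely many compact subanalytic sets $Z_j\subset Z$, with subanalytic nearest-point maps $\pi_j$, such that whenever $r\ge d(x,Z)$, some $j$ satisfies*
$$d(x,Z_j)\le Cr,\qquad\|\pi_ja-\pi_jb\|\le4\|a-b\|\quad(a\in B(x,r),\ b\in\mathbb R^p).$$

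*Proof.* (i) Let $S$ be the graph of $\varphi$ on $O$, and extend $\varphi$ continuously to $\bar O$. Apply Lemma 3.2(i) to the bounded first derivatives of $\varphi$ on a dense open set where $\varphi$ is $C^2$. The second derivatives are then bounded by $C/d(x,W)$.

Let $S^-$ be the graph over $W\cap\bar O$. For $a=(x,\varphi(x))$ we have $d(a,S^-)\le Cd(x,W)$. The inequality follows from Taylor's formula if $\|b-a\|\le d(x,W)/2$, and is immediate otherwise.

(ii) We use induction on $\dim Z$. Decompose $Z$ into sheets. As the $Z_j$ take their closures, together with the sets that the hypothesis provides for each $S^-$.

Given $x$ and $r$, choose a sheet with $d(x,\bar S)\le r$. If it is a point, use that point. If $d(x,S^-)\le Nr$, where $N$ is a large constant, use the hypothesis with radius $Nr$.

Otherwise use $\bar S$, and let $a',b'$ be the projections of $a,b$. The vector $a-a'$ is normal to $S$ at $a'$ and has norm at most $2r$, while $d(a',S^-)>(N-3)r$. By (i), $\langle a-a',b'-a'\rangle\le\frac14\|b'-a'\|^2$ for large $N$. Since $\|b-b'\|\le\|b-a'\|$,
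$$\tfrac12\|b'-a'\|^2\le\langle b-a',b'-a'\rangle\le\|b-a\|\|b'-a'\|+\tfrac14\|b'-a'\|^2.\qquad\square$$

**Definition 3.1.** A *family of steps* on a compact subanalytic set $X\subset\mathbb R^p$ consists of a subanalytic parameter set $\Sigma$, subanalytic maps $a,b:\Sigma\to X$, and finitely many pairs $(P_k,Q_k)$ of subanalytic vector-valued maps on $\Sigma$, such that
$$\tfrac12\langle a-b,\dot a+\dot b\rangle=\sum_k\langle P_k,\dot Q_k\rangle\tag{3.3}$$
along every arc in $\Sigma$, except at finitely many points. Each parameter is a *step* from $a$ to $b$, with *energy* and *action*
$$E=\|a-b\|^2+\sum_k\|P_k\|\|Q_k\|,\qquad \mathcal A=\sum_k\langle P_k,Q_k\rangle\,\ell(Q_k).$$
A *chain* is a finite sequence of points of $X$ in which each move is either a step of the family or an arbitrary *jump*.

We will bound the total action of a chain by projecting it onto smaller and smaller sets. The next two lemmas prepare one such projection.

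**Lemma 3.4.** *Given a family of steps and a sheet $S$ of dimension $k\ge1$, there is a compact subanalytic set $S^*$, with $S^-\subset S^*\subset\bar S$ and $\dim S^*<k$, such that $\|a-b\|\,d(a,S^*)\le CE$ for all steps with $a,b\in\bar S$.*

*Proof.* Write $a=(x,\varphi(x))$, and let $\Pi$ be the orthogonal projection onto $T_aS$. By Lemma 3.3(i), it suffices to bound $\|\Pi(a-b)\|\,d(a,S^*)$.

Suppose that a step starting at $(x,\varphi(x))$ is chosen subanalytically as a function of $x$, or of $(x,\eta)$, on a bounded open set. Apply Lemma 3.2(i) to the components of $a-b$ and of all the pairs. Identity (3.3) reads
$$\langle a-b,\dot a\rangle=\tfrac12\langle a-b,\dot a-\dot b\rangle+\sum_j\langle P_j,\dot Q_j\rangle.$$
Using it along lines in the variable $x$, we obtain
$$\|\Pi(a-b)\|\,d(\cdot,W)\le CE\tag{3.4}$$
for a closed subanalytic set $W$ of positive codimension.

Let $\kappa(x)$ be the supremum of $\|\Pi(a-b)\|/E$ over the steps with $E>0$ starting at $(x,\varphi(x))$, and let it be $0$ if there are none. Suppose that $\kappa=\infty$ on an open cube $V$. For $(x,\eta)\in V\times(0,1)$ choose a step with $E<\eta^2\|\Pi(a-b)\|$. By (3.4), the set $V\times(0,\eta)$ lies within distance $C\eta^2$ of a fixed bounded part of $W$. The decomposition into sheets shows that this neighborhood has volume $O(\eta^2)$, which is impossible for small $\eta$. Hence $\dim\{\kappa=\infty\}<k$.

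On the interior of $\{0<\kappa<\infty\}$ choose a step whose ratio is at least $\kappa/2$. Then (3.4) gives $\kappa(x)d(x,W)\le C$. To obtain $S^*$, add to $S^-$ the points of $\bar S$ lying over $W$, over the closure of $\{\kappa=\infty\}$, and over the boundary of $\{0<\kappa<\infty\}$. □

Let $Z\subset X$, and let the maps $\pi_j$ come from Lemma 3.3(ii). We consider two kinds of moves $a'\to b'$ in $Z$.

- A *shadow* of a step $a\to b$ has $a'=\pi_ja$ and $b'=\pi_jb$, subject to $\|a'-b'\|\le4\|a-b\|$.
- A *switch* has $a'=\pi_ja$ and $b'=\pi_{j'}a$ for some $a\in X$. Here we set $b=a$ and $E=\mathcal A=0$.

In both cases put $u_a=a-a'$ and $u_b=b-b'$.

**Lemma 3.5.** *Shadows and switches form a family of steps on $Z$ whose energy and action satisfy*
$$E'\le E+C\epsilon,\qquad|\mathcal A-\mathcal A'-\psi(u_a)+\psi(u_b)|\le C\epsilon,$$
*where $\epsilon=(\|u_a\|+\|a-b\|)\|a-b\|$ for a shadow and $\epsilon=(\|u_a\|+\|u_b\|)^2$ for a switch.*

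*Proof.* Put $\bar u=(u_a+u_b)/2$, $\Delta=a-b$ and $\Delta'=a'-b'$. Along an arc, the nearest-point property gives $\langle u_a,\dot a'\rangle=\langle u_b,\dot b'\rangle=0$. Expanding, we find
$$\tfrac12\langle\Delta',\dot a'+\dot b'\rangle=\tfrac12\langle\Delta,\dot a+\dot b\rangle+\langle\bar u,\dot\Delta'\rangle-\langle\Delta,\dot{\bar u}\rangle.$$
So (3.3) holds with the old pairs, if any, and the new pairs $(\bar u,\Delta')$ and $(-\Delta,\bar u)$. The bound on $E'$ follows. Moreover,
$$\mathcal A'-\mathcal A=\langle\bar u,\Delta'\rangle\log\frac{\|\bar u\|}{\|\Delta'\|}-\langle u_a-u_b,\bar u\rangle\ell(\bar u).$$

The first term has absolute value at most $\max\{\|\bar u\|,\|\Delta'\|\}^2$. This suffices except for a shadow with $\|\Delta'\|\le\|\bar u\|$. In that case the nearest-point inequalities
$$\langle u_a,\Delta'\rangle\ge-\tfrac12\|\Delta'\|^2,\qquad\langle u_b,\Delta'\rangle\le\tfrac12\|\Delta'\|^2$$
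give $|\langle\bar u,\Delta'\rangle|\le\frac12\langle\Delta,\Delta'\rangle$. The term is then at most $\|\Delta\|\|\bar u\|$ in absolute value.

For the second term we use
$$|\psi(u_a)-\psi(u_b)-\langle u_a-u_b,\bar u\rangle\ell(\bar u)|\le C\|u_a-u_b\|(\|u_a\|+\|u_b\|).$$
Both sides are homogeneous of degree two, so we may assume $\|u_a\|+\|u_b\|=1$. The left side is then bounded, which settles the case $\|u_a-u_b\|\ge1/4$. Otherwise the segment $[u_a,u_b]$ lies in the annulus $1/4\le\|u\|\le1$, where $\nabla\psi$ and $\ell$ are bounded. □

**Proposition 3.1 (Chain inequality).** *For every family of steps on $X$ there are $C$ and $n$, and for every $x\in X$ there are numbers $\rho_1(x),\dots,\rho_n(x)\ge0$, with the following property. Consider a chain starting at $x$ whose jumps have total length $J$, and let $R>0$ satisfy $\sum E+J^2\le R^2$. Then the chain stays in $B(x,CR)$, and*
$$\sum\mathcal A\le C\big(R^2+JR\Lambda(R)+\Omega_x(R)\big),\qquad \Omega_x(R):=\sum_{j=1}^n\min\{\rho_j(x),R\}^2\Lambda(\rho_j(x)).\tag{3.5}$$

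*Proof.* Suppose first that $X$ is finite. A nonconstant chain has $R$ at least the smallest distance in $X$, which gives the first claim. Apply Lemma 3.2(ii) to the components of $a,b,P_k,Q_k$. Along the resulting arc $a$ and $b$ are constant, and $\dot Q_k=Q_k\ell(Q_k)+O(\|Q_k\|)$ at the given point. By (3.3) and continuity, $|\mathcal A|\le CE$ for every step.

In general, write $X=\bar S_1\cup\dots\cup\bar S_\nu\cup X_0$, where the $S_j$ are sheets of dimension $k=\dim X$ and $X_0$ is compact subanalytic of smaller dimension. We use lexicographic induction on $(k,\nu)$. Let $Z$ be the same union with $\bar S_1$ replaced by $S_1^*$. The hypothesis applies to families on $Z$. Every step satisfies
$$\|a-b\|\,d(a,Z)\le CE.\tag{3.6}$$
This is clear if $a$ or $b$ lies in $Z$, and follows from Lemma 3.4 otherwise.

*Blocks.* Let the chain be $x_0=x,x_1,\dots$. Put $t_0=0$ and $r_l=d(x_{t_l},Z)$, and let $t_{l+1}$ be the first $t>t_l$ with $\|x_t-x_{t_l}\|>r_l/2$. Block $l$ consists of the moves starting at times $t_l\le t<t_{l+1}$. It is *complete* if $t_{l+1}$ exists, and otherwise it runs to the end of the chain. Let $E_l$ and $J_l$ be its total energy and jump length.

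Every move of block $l$ starts at distance at least $r_l/2$ from $Z$. By (3.6), its steps satisfy $r_l\|a-b\|\le CE$. The total length $\lambda_l$ of the block therefore satisfies
$$r_l\lambda_l\le CE_l+r_lJ_l.\tag{3.7}$$
For a complete block, $\lambda_l>r_l/2$, and $r_{l+1}$ is at most $3r_l/2$ plus the length of the last move. Hence
$$r_l^2+r_{l+1}^2\le C(E_l+J_l^2)\qquad\text{for every complete block.}\tag{3.8}$$

*Projection.* Choose $j_l$ by Lemma 3.3(ii) for the point $x_{t_l}$ and the radius $r_l$, with $j_0$ depending only on $x$. Apply $\pi_{j_l}$ to both ends of every move in block $l$, and insert a switch between consecutive blocks. This gives a chain in $Z$ that starts at $x'=\pi_{j_0}x$ and has jump length at most $4J$.

In block $l$ we have $\|u_a\|\le Cr_l$, so $\epsilon\le CE$ for each shadow. By (3.8), the switch after block $l$ has $\epsilon\le C(E_l+J_l^2)$. Lemma 3.5 gives
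$$\sum E'\le CR^2,\qquad\sum\mathcal A\le\sum\mathcal A'+\Theta+CR^2,$$
where $\Theta$ is the sum of $\psi(u_a)-\psi(u_b)$ over the shadows and switches.

Apply the hypothesis to the projected chain with $CR$ in place of $R$. As the numbers attached to $x$, take those attached to $x'$ together with $r_0$. It remains to bound $\Theta$ and the distance from $x$. By (3.8), there is $C_1\ge1$ such that $r_0\le C_1R$ whenever block $0$ is complete.

*Case $r_0>C_1R$.* There is one block, and (3.7) bounds its length by $CR$. Each shadow satisfies
$$|\psi(u_a)-\psi(u_b)|\le C\|a-b\|\,r_0\Lambda(r_0)\le CE\Lambda(r_0).$$
Thus $\Theta\le CR^2\Lambda(r_0)$, as required.

*Case $r_0\le C_1R$.* By (3.8), all the vectors $u_a,u_b$ have norm at most $CR$. The distance bound therefore follows from that of the projected chain.

Adding the terms $\psi(u_a)-\psi(u_b)$ of the jumps changes $\Theta$ by at most $CJR\Lambda(R)$ and makes the sum telescope. Its initial term is $\psi(x-x')\le Cr_0^2\Lambda(r_0)$. Its final term is at most $CR^2$, since $-\psi(u)\le C\|u\|^2$ on bounded sets. This proves (3.5). □

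### 3.2 Convergence Analysis of SPLM

We split an iteration of SPLM into a step of large action and a short jump. Only the bound on the jump depends on $K$. Let $X=B(z,1)$ and $Z_0=\{w\in B(z,1/2):g(w)=0\}$. From now on, constants may depend on the problem, $z$, $\beta$ and $\Gamma$, but not on $K$ or on the indices chosen.

**Lemma 3.6.** *There are a family of steps on $X$ and $c_0>0$ with the following property. Let $z'\in Z_0$, $K\ge1$ and $K\|w-z'\|\le c_0$. Let $w^+=w-G^T\tau$ be an iteration with at most $K$ inner iterations, and put $e=D(\tau)$. Then*
$$g_i(w)^2+\|w^+-w\|^2\le Ce,\qquad e\le C\|w-z'\|^2.$$
*Moreover, the move $w\to w^+$ is a step with $E\le Ce$ and $\mathcal A\ge\frac14e\log(1/e)$, followed by a jump of length at most $CKe$.*

*Proof.* *The family.* For parameters $(i,w,\tau,u)$ with $w\in X$, $\tau\in\mathcal T$ and $\|u\|\le1$, put
$$v=G^T\tau,\qquad r=F-Gu,\qquad \xi=\sum_y\tau_y\nabla^2g_{i,y}(w)\,u,\qquad \Delta=v-\xi.$$
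Let $a=w$ and $b=w-\Delta$, and keep the parameters for which $b\in X$. Differentiating $F=r+Gu$ along an arc gives
$$\langle v,\dot w\rangle=\langle\tau,\dot F\rangle=\langle\tau,\dot r\rangle+\langle v,\dot u\rangle+\langle\xi,\dot w\rangle.$$
Hence (3.3) holds with the pairs $(\tau_y,r_y)$ for $y\ne y_i$, $(v,u)$ and $(-\Delta/2,\Delta)$. Note that $r_{y_i}\equiv0$. The jump from $b$ to $w-v$ has length $\|\xi\|$.

*Bounds on $e$.* Now let $\tau$ be the output of the inner loop. We use only (3.2) and $\Gamma/K^2\le q\le\Gamma$. Let $L$ bound the Hessians on $X$. Since $g_{i,y}(z')\le0$, Taylor's formula gives
$$e\le\langle v,w-z'\rangle-\tfrac12\|v\|^2+\tfrac L{2\beta}\|w-z'\|^2\le C\|w-z'\|^2.$$
In particular $K\sqrt e\le Cc_0$.

Let $y$ attain the maximum in $g_i(w)$. For small $c_0$, the point $\tau'=g_i(w)(\mathbf 1_y-\mathbf 1_{y_i})/(3\Gamma)$ lies in $\mathcal T$, and (3.2) gives $e\ge g_i(w)^2/(6\Gamma)$. If $e=0$, then $\tau=0$ and we take $u=0$. Assume $e>0$.

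*The choice of $u$.* Let $\hat\tau$ attain the maximum in (3.2), and take $u=G^T\hat\tau$. Then $r=\nabla D(\hat\tau)$, and
$$\langle r-q\hat\tau,\tau'-\hat\tau\rangle\le0\qquad(\tau'\in\mathcal T).$$
Taking $\tau'=0$ and using (3.2) gives $\|u\|^2+q\|\hat\tau\|^2\le2e$. For small $c_0$ it follows that $\|\hat\tau\|<1/\beta$, so each direction $\mathbf 1_y-\mathbf 1_{y_i}$ is feasible at $\hat\tau$. Therefore
$$r_y\le\sqrt2\,q\|\hat\tau\|\le2\sqrt{qe}.$$
Since $\|\tau\|\le\sqrt{8e/q}$, the positive terms of $\langle\tau,r\rangle$ sum to at most $6e$. On the other hand,
$$\langle\tau,r\rangle=e-\tfrac12\|u\|^2+\tfrac12\|v-u\|^2\ge\tfrac12\|v-u\|^2\ge0.$$
Consequently,
$$\sum_{y\ne y_i}\tau_y|r_y|\le12e,\qquad \|v\|\le C\sqrt e,\qquad\|\xi\|\le L\|\tau\|\|u\|\le CKe\le Cc_0\sqrt e.$$
Thus $E\le Ce$, and $b,w^+\in X$ for small $c_0$.

*The action.* For $H>0$ and any real $s\le2H$ we have $s\log(H/|s|)\ge-2H$. With $H=\sqrt{qe}\le\sqrt{\Gamma e}$ this yields
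$$\sum_{y\ne y_i}\tau_yr_y\ell(r_y)\ge\langle\tau,r\rangle\ell(H)-Ce\ge\langle\tau,r\rangle\ell(\sqrt e)-Ce.$$
The vectors $u,v,\Delta$ have norm $O(\sqrt e)$. Replacing $\ell(u)$ and $\ell(\Delta)$ by $\ell(\sqrt e)$ in the other two terms of $\mathcal A$ therefore costs $O(e)$. Since $e=\langle\tau,r\rangle+\langle v,u\rangle-\frac12\|v\|^2$, we obtain
$$\mathcal A\ge\big(e+\tfrac12\|v\|^2-\tfrac12\|\Delta\|^2\big)\ell(\sqrt e)-Ce\ge(1-Cc_0)\,e\,\ell(\sqrt e)-Ce.$$
This is at least $\frac14e\log(1/e)$ when $c_0$ is small. □

Write $e_t$ for the value of $e$ at iteration $t$.

**Proposition 3.2.** *There are $\eta,R_0\in(0,1)$ and $C$ with the following property. Suppose that $z'\in Z_0$, $0<R\le R_0$, $K_t\le K$ for $t<T$, and*
$$\|w^0-z'\|\le\eta R,\qquad KR\le\eta,\qquad\Omega_{z'}(R)\le\eta R^2\Lambda(R).$$
*Then, for any indices, $\sum_{t<T}e_t\le R^2$ and $\|w^t-z'\|\le CR$ for $t\le T$.*

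*Proof.* The constants in this proof do not depend on $\eta\le1$. Start a chain with a jump from $z'$ to $w^0$, and continue it by Lemma 3.6. As long as $\sum_{s<t}e_s\le R^2$, the chain up to $w^t$ satisfies
$$\sum E\le CR^2,\qquad J\le\eta R+CKR^2\le C\eta R.\tag{3.9}$$
Proposition 3.1 then gives $\|w^t-z'\|\le CR$. Thus $K\|w^t-z'\|\le C\eta\le c_0$ for small $\eta$. Lemma 3.6 applies to the next iteration, and $e_t\le CR^2$.

Suppose that the sum first exceeds $R^2$ when $e_t$ is added. The chain up to $w^{t+1}$ still satisfies (3.9), with larger constants. Lemma 3.6 and (3.5) give
$$\tfrac14R^2\log\frac1{CR^2}\le C\big(R^2+\eta R^2\Lambda(R)\big).$$
This is false if first $\eta$ and then $R_0$ are chosen small enough. □

**Theorem 3.1.** *There are $c,C>0$, independent of $K$, such that if $K_t\le K<\infty$ for all $t$ and $\|w^0-z\|\le c/K$, then for every sequence of indices the iterates converge and*
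$$\sup_t\|w^t-z\|^2+\sum_{t\ge0}\Big(g_{i_t}(w^t)^2+\|w^{t+1}-w^t\|^2\Big)\le C\|w^0-z\|^2.$$
*Under independent uniform sampling, the limit has zero loss almost surely, and*
$$\min_{t<T}\mathbb E\,g(w^t)\le \frac{C\|w^0-z\|}{\sqrt T}.$$

*Proof.* If $w^0=z$, the run is constant. For the fixed point $z$ we have $\Omega_z(R)=O(R^2)$, so the last hypothesis of Proposition 3.2 holds for all small $R$. Apply that proposition with $z'=z$ and $R=\|w^0-z\|/\eta$. Together with Lemma 3.6, it gives the first inequality.

Let $S_s=\sum_{t\ge s}e_t$. Proposition 3.1, applied to the chain starting at $w^s$, gives $\|w^t-w^s\|\le C(\sqrt{S_s}+KS_s)$ for $t\ge s$. Hence the iterates form a Cauchy sequence. The remaining claims follow from $\mathbb E[g_{i_t}(w^t)^2\mid w^t]\ge g(w^t)^2$. □

**Corollary 3.1.** *Suppose that $0\notin\operatorname{conv}\{\nabla g_{i,y}(z):y\ne y_i\}$ for each $i$. Then Theorem 3.1 holds with a fixed radius $c$, for arbitrary $K_t\le\infty$.*

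*Proof.* Near $z$ we have $\|G^T\tau\|\ge\sigma\|\tau\|$ on $\mathcal T$, for some $0<\sigma\le\sqrt\Gamma$. A maximizer $\tau^*$ of $D$ satisfies $D(\tau^*)\ge\frac12\|G^T\tau^*\|^2$, and (3.1) gives $\|\tau^k\|\le2\|\tau^*\|$.

If $q_{K_t}\le\sigma^2/2$, where $q_\infty=0$, then $e\ge\sigma^2\|\tau^*\|^2/4$. Hence (3.2) always holds with $q=\max\{q_{K_t},\sigma^2/2\}$. The preceding proofs apply with $K=\sqrt{2\Gamma}/\sigma$. □

The softplus networks of [11] satisfy this hypothesis. For $y\ne y_i$, the derivative of $g_{i,y}$ with respect to any entry in row $y_i$ of the last layer is negative.

We now let $K_t$ grow according to a deterministic schedule, under independent uniform sampling. Call $z$ *stable* if, for every $\varepsilon>0$, a run started close enough to $z$ has probability at least $1-\varepsilon$ of staying in $B(z,\varepsilon)$ and converging to a zero-loss point.

**Theorem 3.2.** *There is $a>0$ such that $z$ is stable under every schedule of finite numbers $K_t=O(t^a)$.*

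*Proof.* We first find $\varsigma>0$ such that the following holds for all small $\epsilon$ and any indices. If $w^s\in B(z,1/2)$, $g(w^s)\le\epsilon$, and $K_t\le\epsilon^{-\varsigma}$ for $s\le t<T$, then
$$\max_{s\le t\le T}\|w^t-w^s\|\le\epsilon^{\varsigma},\qquad\sum_{s\le t<T}g_{i_t}(w^t)^2\le1.\tag{3.10}$$

By the Łojasiewicz inequality, some $z'\in Z_0$ satisfies $\|w^s-z'\|\le C\epsilon^\alpha$, with $\alpha>0$ fixed. Put $\kappa=\eta/(4n)$, $R_1=\epsilon^{\alpha/2}$ and $R_{l+1}=R_l^\kappa$. The $n+1$ intervals $(R_l^2,R_l^{2\kappa})$, $1\le l\le n+1$, are disjoint, so one of them contains no $\rho_j(z')$.

Let $R$ be the corresponding $R_l$. Each term of $\Omega_{z'}(R)$ is at most $R^4\Lambda(R^2)$ or at most $R^2\Lambda(R^{2\kappa})$. Thus $\Omega_{z'}(R)\le\eta R^2\Lambda(R)$ for small $\epsilon$, uniformly in $z'$. With $\varsigma=\alpha\kappa^n/4$ we have $\epsilon^{\alpha/2}\le R\le\epsilon^{2\varsigma}$. Proposition 3.2 applies and gives (3.10).

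Take $a=\varsigma/4$. Let $t_l$ be the first time at which $g(w^t)\le2^{-l}$. Fix a large $l_0$, and start so close to $z$ that $t_{l_0}=0$. For $l\ge l_0$ we have $K_t\le2^{l\varsigma}$ whenever $t\le8^{l+1}$.

Suppose that $t_j\le8^j$ for $l_0\le j\le l$. By induction, $\|w^{t_l}-w^0\|\le\sum_{j\ge l_0}2^{-j\varsigma}$, and (3.10) applies on $[t_l,8^{l+1}]$. Conditionally on the history up to $t_l$, the sum of $g(w^t)^2$ over $t_l\le t<8^{l+1}$ therefore has expectation at most $1$.

If $t_{l+1}>8^{l+1}$, this sum is at least $7\cdot8^l\cdot4^{-l-1}\ge2^l$. That event has conditional probability at most $2^{-l}$. So, with probability at least $1-2^{1-l_0}$, we have $t_l\le8^l$ for all $l\ge l_0$. In that case (3.10) shows that the run stays within $C2^{-l_0\varsigma}$ of $w^0$ and converges to a zero-loss point. □

## 4 Divergence Caused by Accurate Subproblems

We now show that both theorems are sharp. Fix $\beta>0$, $\Gamma\ge5$ and an integer $k\ge1$. Write $w=(s,x)\in\mathbb R\times\mathbb R^2$ and put
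$$\gamma=160k,\qquad\mu=\min\Big\{\frac1{800},\frac1{12\beta}\Big\},\qquad\phi(s)=\frac{\tanh s}{2\gamma},\qquad h(s)=\mu\phi(s)^k.$$
The problem has two examples and four classes:
$$\begin{aligned}g_1&=\max\{0,\ -x_1,\ -x_2,\ \phi x_1+(1-\gamma\phi)x_2\},\\ g_2&=\max\{0,\ h-x_1,\ h-x_2,\ x_1+x_2-2h\}.\end{aligned}\tag{4.1}$$

The equation $g_2=0$ means $x=(h,h)$, and then $g_1=0$ forces $h=0$. Hence the origin is the only zero-loss point.

All the runs below stay in the region $\|x\|\le1$. There $\|G\|^2\le5$, and the Hessians are bounded by an absolute constant $L$. Thus $\beta$ may exceed the threshold $Lm/2$ of [11] by any factor.

**Proposition 4.1.** *Suppose that $s_0>0$, $\|x^0\|\le\mu\phi(s_0)$ and $K_t\phi(s_0)\ge8000\sqrt\Gamma$ for all $t$, where $K_t=\infty$ is allowed. If both indices occur infinitely often, then $s_t\to\infty$ and $\liminf_t g(w^t)>0$.*

*Proof.* *One iteration.* Let $\bar x_1(s)=0$ and $\bar x_2(s)=(h(s),h(s))$. For the sampled index $i$, put $d=x-\bar x_i(s)$ and write $G^T\tau=(v_s,v_x)$. For fixed $s$, the functions $g_{i,y}$ are linear in $d$. Hence
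$$2D(\tau)=\|d\|^2-\|d-v_x\|^2-v_s^2.\tag{4.2}$$
Assume for now that
$$s>0,\qquad\|x\|\le2\mu\phi(s),\qquad K_t\phi(s)\ge4000\sqrt\Gamma.\tag{4.3}$$
Then $\|d\|\le4\mu\phi$.

Number the nonzero classes $1,2,3$ as in (4.1). Define a comparison point $\tau'$ by
$$\tau_3'=\|x\|/\phi,\quad\tau_1'=\|x\|-x_1,\quad\tau_2'=(1-\gamma\phi)\tau_3'-x_2\qquad(i=1),$$
$$\tau_3'=\|d\|,\quad\tau_1'=\|d\|-d_1,\quad\tau_2'=\|d\|-d_2\qquad(i=2).$$
These entries are nonnegative and sum to at most $3\|d\|/\phi\le1/\beta$, so they determine a point of $\mathcal T$. It satisfies
$$v_x(\tau')=d,\qquad|v_s(\tau')|\le2\mu\|d\|,\qquad\|\tau'\|\le5\|d\|/\phi.$$
By (3.1) and (4.2), the actual iteration satisfies
$$\|d-v_x\|\le\Big(2\mu+\frac{10\sqrt\Gamma}{K_t\phi}\Big)\|d\|\le\frac{\|d\|}{200}.$$
Since $|h'|\le\mu$ and $|v_s|\le\|d\|$, it follows that
$$\|x^+-\bar x_i(s^+)\|\le\|d\|/100.\tag{4.4}$$

Write $s^+-s=\delta\,\phi'(s)/\phi(s)$. The convex function $\Psi(s)=\frac12\sinh^2s$ has derivative $\phi/\phi'$, so
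$$\Psi(s^+)\ge\Psi(s)+\delta.\tag{4.5}$$
For $i=2$ we have $v_s=-h'\langle v_x,(1,1)\rangle$, and hence
$$|\delta|\le3kh\|d\|.\tag{4.6}$$
For $i=1$ we have
$$\delta=\phi\tau_3(\gamma x_2-x_1),\qquad\phi\tau_3\ge x_1-x_1^+,\qquad|\delta|\le20\gamma\|x\|^2.\tag{4.7}$$

The first two relations in (4.7) follow directly from the update. For the third, we may assume $x_1\ne\gamma x_2$, so that $v_s$ is a nonzero multiple of $\tau_3$. By (3.1) and (4.2), each inner iterate satisfies $\tau_3^j\le\tau_3'$ or $\|\zeta^j\|\le2\|\tau'\|$. Since $\tau^j$ is a convex combination of $\tau^{j-1}$ and $\zeta^j$, induction gives $\tau_3^j\le2\|\tau'\|\le10\|x\|/\phi$. For $K_t=\infty$, (4.2) gives $\tau_3\le\tau_3'$ directly.

*Slow variation.* Relations (4.3), (4.6), (4.7) and $\phi'/\phi\le1/s$ give $|s^+-s|\le20\mu\|d\|$. Call a sequence of consecutive iterations a *stretch* if it starts at $s=\bar s$ and its iteration number $j\ge0$ has $\|d\|\le4\mu\phi(\bar s)(3/4)^j$. During a stretch, $s$ changes by at most $\mu^2\bar s/k$. Hence $s$, $\phi$ and $h$ change by less than one percent. By (4.4), every run of equal indices is a stretch.

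While $\|x\|>2h$, we have $\|d\|\le2\|x\|$, and (4.4) gives $\|x^+\|\le\frac34\|x\|$. This initial phase is therefore a finite stretch. After it, (4.4) keeps $\|x\|\le2h$.

*Rounds.* After at most two further runs of equal indices, the sequence splits into *rounds*. Each round follows an index $2$ and consists of a run of $1$'s and then a run of $2$'s. Let $H$ be the value of $h$ at the start of a round. By (4.4), $\|x-(H,H)\|\le0.04H$ at that moment. The contributions to $\sum\delta$ are as follows.

- By (4.7), the first iteration has $\delta\ge0.94H\,(0.96\gamma-1.04)H\ge\gamma H^2/2$.
- By (4.4) and (4.7), the remaining $1$'s have $\sum|\delta|\le80\gamma H^2\sum_{j\ge1}10^{-4j}\le\gamma H^2/8$.
- By (4.4) and (4.6), the $2$'s have $\sum|\delta|\le14kH^2\le\gamma H^2/8$.

By (4.5), every round increases $\Psi(s)$ by at least $\gamma H^2/4$. In particular, the values of $s$ at the starts of rounds increase. Together with slow variation, this keeps $\phi(s)\ge\phi(s_0)/2$, so (4.3) holds at every iteration by induction.

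There are infinitely many rounds, so $s_t\to\infty$. As $s\to\infty$, the functions $g(s,\cdot)$ converge uniformly on $\|x\|\le1$ to a continuous function with no zero. Hence $\liminf_t g(w^t)>0$. □

**Theorem 4.1.** *(i) For every $\beta>0$ and $\Gamma\ge5$, there are an analytic problem with a unique zero-loss point $z$ and a constant $C$ with the following property. For every integer $K\ge C$, SPLM with $K$ inner iterations diverges almost surely from some point at distance $C/K$ from $z$. With exact subproblem solutions it diverges almost surely from points arbitrarily close to $z$.*

*(ii) Let $(K_t)$ be a nondecreasing sequence of positive integers. Every zero-loss point of every analytic problem is stable, for all admissible $\beta$ and $\Gamma$, if and only if*
$$\lim_{t\to\infty}\frac{\log K_t}{\log t}=0.$$

*Proof.* (i) Use (4.1) with $k=1$, and note that $\phi(s)\ge s/(4\gamma)$ on $[0,1]$. For $C$ large enough, Proposition 4.1 applies to $w^0=(C/K,0,0)$. For $K=\infty$ it applies to $(s_0,0,0)$ for every $s_0>0$.

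(ii) Sufficiency follows from Theorem 3.2. Conversely, suppose that $K_T\ge T^a$ for some $a>0$ and infinitely many $T$. Use (4.1) with $k>1+2/a$. For such a $T$, start at $(s_0,0,0)$ with $s_0=C'T^{-a}$, where $C'$ is a large constant.

Whatever the number of inner iterations, $D(\tau)\ge0$. Hence (4.2) gives $\|x^+\|\le\|x\|+3|h|$ and $|s^+-s|\le\|d\|$. As long as $s\in[s_0/2,2s_0]$, we have $h\le s_0^k$. For $t\le T$ this yields
$$\|x^t\|\le3Ts_0^k,\qquad|s_t-s_0|\le3T^2s_0^k.$$
By the choice of $k$, both bounds are $o(s_0)$ as $T\to\infty$. For large $T$, they therefore hold up to time $T$, and $s_T\ge s_0/2$ and $\|x^T\|\le\mu\phi(s_T)$.

Since the schedule is nondecreasing, $K_t\phi(s_T)\ge C'/(8\gamma)\ge8000\sqrt\Gamma$ for all $t\ge T$. By Proposition 4.1, the run diverges almost surely. The starting points tend to the origin, which is therefore not stable. □
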